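# COVARIANCE-FREE CRITICAL VALUES FOR SPLINE CONFIDENCE BANDS IN VARYING COEFFICIENT MODELS WITH LONGITUDINAL DATA

Claude

*Autonomous unpublished manuscript*

*Abstract:* We ask how large the critical value of a simultaneous band around a spline estimate must be if it is to work for every within-subject covariance. For continuous splines of dimension $K$, Gaussian errors and known pointwise variance, the value $\{2\log(K/\alpha)\}^{1/2}$ gives coverage at least $1-\alpha$ for the conditional mean of the estimate, whatever the design, degree and knots. We determine the worst case over covariances asymptotically, both as $\alpha\to0$ and as $K\to\infty$. In the second limit it corresponds to a Bonferroni adjustment for $\{\alpha/|\log(1-\alpha)|\}K(\pi\log K)^{1/2}$ comparisons. For symmetric errors, the self-normalized process obeys the Gaussian bound up to a factor 8.2, in finite samples and without moments. For errors with $p>2$ moments, the band based on the sandwich variance is asymptotically valid under standard design conditions and explicit growth conditions. With boundedly many visits these allow $K\le n^{1-1/p-\delta}$, which includes cases where the band based on the true variance fails.

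*Key words and phrases:* Bonferroni inequality, least favorable covariance, repeated measurements, self-normalized sums, tube formula, varying coefficient models.

## 1. Introduction

In a longitudinal study, each of $n$ independent subjects is measured at times $t_{ij}\in[0,1]$, $j=1,\ldots,n_i$. The varying coefficient model relates the response to the covariates $X_{ij}=X_i(t_{ij})\in\mathbb R^{L+1}$ through

$$Y_{ij}=X_{ij}'\beta(t_{ij})+\epsilon_i(t_{ij}),\tag{1.1}$$

where $\beta=(\beta_0,\ldots,\beta_L)'$ and the error processes are independent of the covariates and times. The dependence within a subject is usually left unspecified.

Huang, Wu and Zhou (2004), henceforth HWZ, estimated $\beta$ by least squares splines and proved pointwise asymptotic normality. Following Knafl, Sacks and Ylvisaker (1985) and Hall and Titterington (1988), they obtained bands by a Bonferroni adjustment on $M+1$ grid points, with a known derivative bound to fill the gaps. Their Remark 4.1 leaves the choice of $M$ open.

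Other bands calibrate the critical value to the covariance at hand. They use the tube formula (Hotelling (1939), Naiman (1986), Krivobokova, Kneip and Claeskens (2010), Liebl and Reimherr (2023)), extreme value limits (Gu, Wang, Härdle and Yang (2014)), or Gaussian couplings (Cattaneo, Farrell and Feng (2020)). For independent observations with $p$ moments, those couplings require the dimension to be $o(n^{1-2/p})$, up to logarithms. Tsyawo (2026) gave a grid condition for interpolated bands in the Donsker setting.

We consider a different question. On a finite grid, the least favorable Gaussian covariance is independence (Šidák (1967)). The error of the spline estimate is indexed by a continuum, but it is itself a spline. *How many Bonferroni comparisons is a spline worth under its least favorable covariance?*

For Gaussian errors, the answer is asymptotic to an explicit multiple of $K(\log K)^{1/2}$, where $K$ is the dimension of the spline space. It depends on neither the knots nor the degree $d\ge1$. We then show that Gaussian errors can be dispensed with after self-normalization: in finite samples for symmetric errors, and asymptotically under moment, design and growth conditions.

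The Gaussian upper bound combines classical facts: the length of a spherical curve counts expected zeros (see Edelman and Kostlan (1995)), and splines have few zeros. Kuriki and Wynn (2019) studied the opposite problem of minimizing this length over designs. Our main contributions are the matching lower bound, a tube inequality for random signs, and the validity of the resulting sandwich band. The tube inequality extends to curves the results of Efron (1969), Eaton (1970) and Pinelis (1994) on $t$ and $T^2$ statistics under symmetry.

Section 2 sets out the estimator and the bands. Section 3 treats Gaussian and symmetric errors, and Section 4 treats general errors. Section 5 tabulates critical values. Proofs are in the Appendix.

## 2. The Estimation Method

### 2.1. The spline estimate as a sum over subjects

Let $\mathbb G_l$ be a space of splines of degree at least one with simple interior knots and B-spline basis $B_{l1},\ldots,B_{lK_l}$. Let $U_i$ be the matrix whose $j$th row $U_{ij}'$ has entries $X_{ijl}B_{lk}(t_{ij})$. Given weights $w_i>0$, put $G_i=w_iU_i'U_i$ and $G=\sum_iG_i$. When $G$ is invertible, the least squares coefficients are

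$$\hat\gamma=G^{-1}\sum_iw_iU_i'Y_i,$$

and $\hat\beta_l=\sum_k\hat\gamma_{lk}B_{lk}$. Let $\tilde\beta$ be the same fit applied to the noiseless responses. For errors with mean zero, it is the mean of $\hat\beta$ given the design $\mathcal X=\{X_{ij},t_{ij}\}$.

Fix $l$, and write $\mathbb G$, $K$, $d$ and $B_k$ for $\mathbb G_l$ and its dimension, degree and basis. With $\epsilon_i$ the error vector of subject $i$, set

$$\eta_i=w_iG^{-1}U_i'\epsilon_i,\qquad S_i(t)=\sum_k\eta_{i,lk}B_k(t).$$

Then $\hat\beta_l-\tilde\beta_l=\sum_iS_i$ and, given $\mathcal X$, the $S_i$ are independent random elements of $\mathbb G$. Let $v(t)$ be the conditional variance of this sum. Replacing $\epsilon_i$ by the residual vector gives $\hat S_i$ and the sandwich estimate $\hat v(t)=\sum_i\hat S_i^2(t)$.

### 2.2. Bonferroni bands

Let $\bar\Phi$ be the standard normal upper tail, and define $z_M$ by $2\bar\Phi(z_M)=\alpha/(M+1)$. The bands of HWZ interpolate $\hat\beta_l\pm z_Mv^{1/2}$ linearly between grid points, with $v$ estimated. They then add a correction of order $M^{-\nu}$, which uses a bound on the $\nu$th derivative, $\nu=1$ or $2$. We keep the spline between the grid points and omit the correction:

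$$\hat\beta_l(t)\pm c\,v^{1/2}(t),\qquad t\in[0,1].\tag{2.1}$$

With $c=z_M$, the number $M$ now only determines the critical value.

## 3. Gaussian and Symmetric Errors

Probabilities in this section are conditional on $\mathcal X$. The knots, the weights and the design are arbitrary, subject to invertibility of $G$.

**Theorem 1.** (Upper bound) *Let $S$ be a centered Gaussian element of $\mathbb G$ with variance function $v$. Let $P_c$ be the probability that $|S(t)|>c\,v^{1/2}(t)$ for some $t$. For all $c>0$,*

$$P_c\le2\bar\Phi(c)+(K-1)e^{-c^2/2}\le Ke^{-c^2/2},\tag{3.1}$$

$$1-P_c\ge\{1-2\bar\Phi(c)-e^{-c^2/2}\}_+^{K-1}.\tag{3.2}$$

For Gaussian errors, (2.1) therefore covers $\tilde\beta_l$ with probability at least $1-\alpha$ when $c$ equals

$$c_K=\{2\log(K/\alpha)\}^{1/2}.$$

Let $\Pi(c)$ be the supremum of $P_c$ over all positive definite covariance matrices of the B-spline coefficients of $S$.

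**Theorem 2.** (Least favorable covariance) *Fix $d\ge1$.*

(i) *For every knot sequence, $\Pi(c)\sim(K-1)e^{-c^2/2}$ as $c\to\infty$.*

(ii) *If $K\to\infty$ and $Ke^{-c^2/2}\to a\in(0,\infty)$, then $\Pi(c)\to1-e^{-a}$, whatever the knot sequences.*

Let $M^*$ be the smallest $M$ with $\Pi(z_M)\le\alpha$.

**Corollary 1.** *We always have $M^*+1\le\lceil(\pi/2)^{1/2}K(c_K+1/c_K)\rceil$. For fixed $d$ and $\alpha$, as $K\to\infty$,*

$$M^*\sim\frac{\alpha}{-\log(1-\alpha)}\,K(\pi\log K)^{1/2}.$$

*If $M=O(K)$, the worst-case coverage $1-\Pi(z_M)$ tends to zero.*

**Remark 3.1.** The worst case can be approached within model (1.1). Take $L=0$, $X\equiv1$, $n_i=m$, $w_i=1/m$ and independent uniform times. Let the error be a Gaussian spline with coefficient covariance $\Omega$, plus independent Gaussian measurement errors of variance $\sigma^2$. Then

$$\operatorname{var}(\hat\gamma)=G^{-1}\Big(\sum_iG_i\Omega G_i+\sigma^2G/m\Big)G^{-1}\to\Omega/n$$

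almost surely as $m\to\infty$. Moreover, $P_c$ is scale invariant and lower semicontinuous in the covariance.

**Remark 3.2.** Suppose $v^{1/2}(t)$ is uniformly of order $s_n\to0$. The correction in the bands of HWZ is $O(z_Ms_n)$ only if $M\ge s_n^{-1/\nu+o(1)}$, which forces $z_M^2\ge(2/\nu+o(1))\log(1/s_n)$. For the usual cubic spline orders $K\asymp n^{1/9}$ and $s_n\asymp n^{-4/9}$, the ratio $z_M/c_K$ is then asymptotically at least $2$ for $\nu=1$ and $\sqrt2$ for $\nu=2$.

The next result assumes no moments and no relation between $K$ and $n$.

**Theorem 3.** (Symmetric errors) *Let $S_1,\ldots,S_n$ be independent random elements of $\mathbb G$, each distributed as its own negative. For all $c>0$,*

$$P\Big(\Big|\sum_iS_i(t)\Big|>c\Big\{\sum_iS_i^2(t)\Big\}^{1/2}\text{ for some }t\Big)\le8.2\,Ke^{-c^2/2}.$$

The $S_i$ of Section 2 are not observed, but a computable band follows by grouping, as in Ibragimov and Müller (2010). Split the subjects into $q$ fixed groups, each with an invertible Gram matrix, and fit each group separately. Let $\bar\beta_l(t)$ be the mean of the $q$ estimates and $s^2(t)$ their variance, with divisor $q$.

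**Corollary 2.** *Suppose each error process is distributed as its negative, and each group's noiseless fit is uniformly within $\rho$ of $\beta_l$. If $c^2=2\log(8.2K/\alpha)<q$, then*

$$\bar\beta_l(t)\pm\Big[\rho+\frac{c\{s(t)+\rho\}}{(q-c^2)^{1/2}}\Big]$$

*covers $\beta_l(t)$ for all $t$ with probability at least $1-\alpha$. One may take $\rho=0$ when every coefficient function lies in its spline space.*

## 4. Asymptotic Confidence Bands

We now drop symmetry and return to the pooled estimate, with $w_i=1/n_i$. Put $m=\max_in_i$, $K_n=\max_lK_l$ and $\rho_n=\max_l\inf_{g\in\mathbb G_l}\|\beta_l-g\|_\infty$. The subjects' covariate and error processes are independent copies of $(X,\epsilon)$. The following conditions are those of HWZ, with a stronger moment in (C4).

(C1) The times are independent draws from a density bounded away from zero and infinity, independent of the processes.

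(C2) The eigenvalues of $E\{X(t)X'(t)\}$ are bounded away from zero and infinity, uniformly in $t$.

(C3) The covariates are uniformly bounded.

(C4) $\sup_tE|\epsilon(t)|^p<\infty$ for some $p>2$.

(C5) The degrees are fixed, the knots are equally spaced, and $K_n/\min_lK_l$ is bounded.

(C6) The error is the sum of an arbitrary mean zero process and independent mean zero measurement errors of variance $\sigma^2>0$.

**Theorem 4.** (Sandwich band) *Suppose* (C1)–(C6) *hold and, for some $\delta>0$,*

$$K_nm^{p/(p-2)}\le n^{1-\delta},\qquad K_nm^{1/2}\le n^{1-1/p-\delta},\qquad m^{1/2}\rho_n\log K_n\to0.\tag{4.1}$$

*Then, for fixed $\alpha\in(0,1)$,*

$$\liminf_nP\big(|\hat\beta_l(t)-\tilde\beta_l(t)|\le c_K\hat v^{1/2}(t)\text{ for all }t\in[0,1]\big)\ge1-\alpha.$$

*If also $nm\rho_n^2\log K_n/K_n\to0$, the same holds with $\beta_l$ in place of $\tilde\beta_l$.*

This band requires no derivative bound, no resampling and no estimate of the error covariance function. That function need not be continuous.

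**Remark 4.1.** Theorem 4 fails if $\hat v$ is replaced by the true variance. Take $L=0$, $X\equiv1$, $\beta=0$, $n_i=1$, $K\asymp n^{1/2}$, and symmetric errors with $P(|\epsilon|>x)\sim x^{-7/2}$. The theorem applies with $p=3$. Yet (2.1), with any $c=O(\log n)$, has limiting coverage at most $1/2$; see Appendix A.7.

**Remark 4.2.** The value $c_K$ protects against the worst covariance, and it can be conservative for a given one, particularly with dense observation of smooth errors. With sparse data nothing is lost to first order. If the conditions of Theorem 4 hold, the errors are Gaussian, $K\to\infty$ and $\log m=o(\log K)$, then the exact critical value for (2.1) is $(1+o_P(1))c_K$; see Appendix A.7.

## 5. Numerical Results

Table 1 evaluates the formulas above at $\alpha=0.05$. Scheffé's value, the square root of the $\chi_K^2$ quantile, is the classical covariance-free choice.

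Table 1. Critical values, and the sufficient $M$ of Corollary 1.

| $K$ | $c_K$ | Sufficient $M$ | Theorem 3 | Scheffé |
|---|---|---|---|---|
| 4 | 2.96 | 16 | 3.60 | 3.08 |
| 9 | 3.22 | 39 | 3.82 | 4.11 |
| 20 | 3.46 | 94 | 4.02 | 5.60 |
| 50 | 3.72 | 249 | 4.25 | 8.22 |

In both the CD4 analysis and the simulation of HWZ, $K\le9$ and $M=60$, so that $z_M=3.35$. For Gaussian errors with known variance, that multiplier makes (2.1) valid for every covariance, with no correction between grid points.

## Appendix. Proofs

### A.1. Notation and cited results

We write $C$ for constants that may change from line to line, and $\zeta$ for a standard normal variable or vector. A *curve* is a continuous, piecewise $C^1$ map from a compact interval to a Euclidean unit sphere. Put $\psi_\kappa(c)=2\bar\Phi(c)+(\kappa/\pi)e^{-c^2/2}$. We use five known results.

(F1) For a curve $u$ of length $\kappa$, $P(\sup_t|\zeta'u(t)|>c)\le\psi_\kappa(c)$. This is Rice's bound; see Davies (1977) and Naiman (1986).

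(F2) Under a centered Gaussian law, the probability of an intersection of closed symmetric convex sets is at least the product of their probabilities (Royen (2014)).

(F3) Let $F(x)=(|x|-a)_+^3$ with $a\ge0$, and let the $\varepsilon_i$ be independent random signs. If $\sum a_i^2\le\omega^2$, then $EF(\sum a_i\varepsilon_i)\le EF(\omega\zeta)$ (Eaton (1970), Pinelis (1994)).

(F4) Let $S$ be a sum of independent centered vectors in $\mathbb R^r$, each of norm at most $\tau$, and let $\Sigma=\operatorname{var}(S)$. For a Borel set $E$ with $\lambda$-neighborhood $E^\lambda$,

$$P(S\in E)\le P(\Sigma^{1/2}\zeta\in E^\lambda)+C_r\exp\{-\lambda/(C_r\tau)\}$$

(Zaitsev (1987)).

(F5) For independent centered vectors $\eta_i\in\mathbb R^N$, $N\ge2$,

$$E\Big|\sum_i\eta_i\Big|_\infty\le C\Big(\log N\,\max_k\sum_iE\eta_{ik}^2\Big)^{1/2}+C\log N\,\Big(E\max_i|\eta_i|_\infty^2\Big)^{1/2}$$

(Chernozhukov, Chetverikov and Kato (2015, Lemma 8)).

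### A.2. Properties of splines

Let $\tau_1\le\cdots\le\tau_{K+d+1}$ be the knots, with each end point repeated $d+1$ times. The $B_k$ are nonnegative and sum to one. Each $B_k$ is positive on $(\tau_k,\tau_{k+d+1})$ and zero off its closure. An element of $\mathbb G$ has at most $K-1$ strict sign changes (de Boor (1978)). For $t_1<\cdots<t_b$, the determinant of $(B_{a+k}(t_j))_{j,k\le b}$ is positive whenever $B_{a+j}(t_j)>0$ for all $j$ (de Boor (1976)).

**Lemma A.1.** *Suppose $y:[0,1]\to\mathbb R^N$ never vanishes and has all its coordinates in $\mathbb G$. Then $u=y/|y|$ has length at most $\pi(K-1)$.*

**Proof.** Fix $t_0<\cdots<t_J$, and let $\theta_j$ be the angle between $u(t_{j-1})$ and $u(t_j)$. The spline $\zeta'y$ has opposite signs at these two points with probability $\theta_j/\pi$. Hence $\sum_j\theta_j/\pi$ is an expected number of sign changes, and is at most $K-1$. Take the supremum over partitions. ∎

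### A.3. Proof of Theorem 1

Suppose first that the coefficient covariance $\Omega$ is positive definite, and let $B=(B_1,\ldots,B_K)'$. Then $S/v^{1/2}$ is distributed as $\zeta'u$, where $u=\Omega^{1/2}B/|\Omega^{1/2}B|$. Lemma A.1, (F1) and $2\bar\Phi(c)\le e^{-c^2/2}$ give (3.1).

For (3.2), cut $u$ into $K-1$ arcs of length at most $\pi$. Apply (F1) to each arc, and apply (F2) to the sets $\{x:|x'u|\le c\text{ on the arc}\}$.

If $\Omega$ is singular, add an independent $\varepsilon\zeta'B$ to $S$ and let $\varepsilon\to0$. A strict inequality $|S(t)|>cv^{1/2}(t)$ persists for small $\varepsilon$, so Fatou's lemma applies. ∎

### A.4. Proofs of Theorem 2 and Corollary 1

The upper bounds in Theorem 2 follow from (3.1) and (3.2). For the lower bounds, let $\xi_0,\xi_1,\ldots$ be independent standard normal variables, and put

$$\pi_b(c)=P\Big(\max_{1\le j<b}(\xi_0^2+\xi_j^2)>c^2\Big).$$

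**Lemma A.2.** *For $2\le b\le K$ and $N=\lfloor(K+d)/(b+d)\rfloor$, we have $\Pi(c)\ge1-\{1-\pi_b(c)\}^N$.*

**Proof.** Choose $N$ blocks of $b$ consecutive B-splines, with $d$ unused B-splines between successive blocks. Supports from different blocks have disjoint interiors.

Consider the block $B_{a+1},\ldots,B_{a+b}$, written as a vector $\mathbf b(t)$. For $1\le j<b$, let $s_j$ be the average of $\tau_{a+j+1},\ldots,\tau_{a+j+d+1}$. These points increase strictly. Since $d\ge1$, each $s_j$ is interior to the supports of both $B_{a+j}$ and $B_{a+j+1}$. Define

$$g(t)=\det[\mathbf b(s_1),\ldots,\mathbf b(s_{b-1}),\mathbf b(t)].$$

For $t\ne s_j$ close to $s_j$, sorting the columns by their arguments gives a positive determinant, by A.2. The sorting permutations on the two sides of $s_j$ have opposite parity. Thus $g$ changes sign strictly at $s_j$. The vectors $\mathbf b(s_j)$ are also linearly independent, so the span of the block contains functions $h_j$ with $h_j(s_k)=1_{\{j=k\}}$.

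Using independent normal variables in each block, set

$$S_\varepsilon=\sum_{\text{blocks}}\Big(\xi_0g+\varepsilon\sum_{j<b}\xi_jh_j\Big)+\varepsilon^2\zeta'B,$$

where $\zeta$ is independent of the rest. Its coefficient covariance is positive definite. Let $v_\varepsilon$ be its variance function.

Fix a block, an index $j$ and $x\in\mathbb R$. By the sign change, there are points $t_\varepsilon\to s_j$ with $g(t_\varepsilon)=\varepsilon x$. The other blocks vanish near $s_j$, so

$$S_\varepsilon(t_\varepsilon)/v_\varepsilon^{1/2}(t_\varepsilon)\to(x\xi_0+\xi_j)/(1+x^2)^{1/2}.$$

The supremum over $x$ of the absolute value of this limit is $(\xi_0^2+\xi_j^2)^{1/2}$. Hence $\liminf_{\varepsilon\to0}\sup_tS_\varepsilon^2/v_\varepsilon$ is at least the maximum of $\xi_0^2+\xi_j^2$ over all $j$ and all blocks. Fatou's lemma and the independence of the blocks complete the proof. ∎

Each event $\{\xi_0^2+\xi_j^2>c^2\}$ has probability $e^{-c^2/2}$. Given this event for $j=1$, the excess $\xi_0^2+\xi_1^2-c^2$ is exponential with mean 2, and the angle of $(\xi_0,\xi_1)$ is uniform. Therefore $c^2-\xi_0^2\to\infty$ in conditional probability as $c\to\infty$, and the conditional probability of the event for $j=2$ tends to zero. By inclusion–exclusion, for fixed $b$,

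$$\pi_b(c)\sim(b-1)e^{-c^2/2}.$$

Taking $b=K$ proves (i). In the setting of (ii), Lemma A.2 gives

$$\liminf\Pi(c)\ge1-\exp\{-a(b-1)/(b+d)\}$$

for every $b$. Let $b\to\infty$. ∎

For Corollary 1, Mills' inequality gives $2\bar\Phi(c_K)\ge(2/\pi)^{1/2}\alpha/\{K(c_K+1/c_K)\}$. So $z_M\ge c_K$ once $M+1$ reaches the stated bound. Next, if $M\sim xK(\pi\log K)^{1/2}$ with $x>0$, then $z_M^2\sim2\log K$ and $Ke^{-z_M^2/2}\to\alpha/x$. Theorem 2(ii) gives $\Pi(z_M)\to1-e^{-\alpha/x}$. The remaining claims follow because $\Pi(z_M)$ is nonincreasing in $M$. ∎

### A.5. Proofs of Theorem 3 and Corollary 2

**Lemma A.3.** *Let $u$ be a curve of length $\kappa$ and let $\varepsilon$ be a vector of independent random signs. For all $c>0$,*

$$P\Big(\sup_t|\varepsilon'u(t)|\ge c\Big)\le8.2\,(1+\kappa/\pi)e^{-c^2/2}.$$

**Proof.** We may assume $c\ge2$, since otherwise the bound exceeds one. Parametrize $u$ by arc length. Almost everywhere, its derivative $\dot u$ is a unit vector orthogonal to $u$. Put $R_s=\varepsilon'u(s)$, $z=(c^2-1)^{1/2}$ and $\omega=c/z$. For $a\in[0,z)$, to be chosen below, let $F(x)=(|x|-\omega a)_+^3$.

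For all real $x$ and $y$,

$$\dot F(x)\,y\le\tfrac49F(x+y).$$

This is trivial unless $x$ and $y$ have the same sign and $r=|x|-\omega a>0$. In that case it is the inequality $3r^2|y|\le\frac49(r+|y|)^3$. Taking $x=R_s$ and $y=\dot R_s/z$, and integrating, we get

$$\sup_sF(R_s)\le F(R_0)+\frac{4z}9\int_0^\kappa F(R_s+\dot R_s/z)\,ds.$$

By orthogonality, $R_s+\dot R_s/z$ is a weighted sum of signs with variance $1+z^{-2}=\omega^2$. Thus (F3) and Markov's inequality give

$$P\Big(\sup_s|R_s|\ge c\Big)\le\Big(1+\frac{4\kappa z}9\Big)\frac{E(|\zeta|-a)_+^3}{(z-a)^3}.\tag{A.1}$$

We bound the last ratio as in Pinelis (1994). Let $h\ge z$ be the normal hazard rate at $z$. Log-concavity gives $\bar\Phi(x)\le\bar\Phi(z)e^{-h(x-z)}$ for all $x$. Choose $a=z-3/h$, which is nonnegative because $z^2\ge3$. Then

$$E(|\zeta|-a)_+^3=\int_0^\infty6y^2\bar\Phi(a+y)\,dy\le12e^3\bar\Phi(z)/h^3,$$

so the ratio is at most $(2e^3/9)\,2\bar\Phi(z)$.

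Finally, $2\bar\Phi(z)\le e^{-z^2/2}$ and $2z\bar\Phi(z)\le(2/\pi)^{1/2}e^{-z^2/2}$. Hence (A.1) is at most

$$\frac{2e^{7/2}}9\Big\{1+\frac{4(2\pi)^{1/2}}9\,\frac\kappa\pi\Big\}e^{-c^2/2}\le(7.36+8.2\,\kappa/\pi)e^{-c^2/2}.\qquad∎$$

To prove Theorem 3, replace $S_i$ by $\varepsilon_iS_i$, which leaves the joint law unchanged, and condition on the $S_i$. For $\theta>0$, the map

$$y_\theta=(S_1,\ldots,S_n,\theta B_1,\ldots,\theta B_K)'$$

never vanishes. Apply Lemmas A.1 and A.3 to $y_\theta/|y_\theta|$, using $K$ additional signs. Then let $\theta\to0$ and use Fatou's lemma as in A.3. ∎

For Corollary 2, let $D_1,\ldots,D_q$ be the group estimates minus their noiseless fits. They are independent and symmetric. Let $\bar D$ and $s_D^2$ be their mean and variance, with divisor $q$. The inequality $(\sum D_g)^2\le c^2\sum D_g^2$ is equivalent to $|\bar D|\le cs_D/(q-c^2)^{1/2}$. By Theorem 3 it holds for all $t$ with probability at least $1-\alpha$. It remains to note that $s_D\le s+\rho$ and $|\bar\beta_l-\beta_l|\le|\bar D|+\rho$. ∎

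### A.6. Proof of Theorem 4

The following lemma uses the truncation device of Shao (1997). Liu and Shao (2013) treat Hotelling's statistic, in which the supremum runs over the whole sphere.

**Lemma A.4.** *Fix $r$, $p>2$, $\delta>0$ and $C_0$. Let $\xi_1,\ldots,\xi_n$ be independent centered vectors in $\mathbb R^r$ with $\sum\operatorname{var}(\xi_i)=I$ and $\sum E|\xi_i|^p\le n^{-\delta}$. Put $S=\sum\xi_i$ and $V=\sum\xi_i\xi_i'$. For a curve $u$ of length $\kappa$, put $T=\sup_t|u'S|/(u'Vu)^{1/2}$, with $0/0=0$. Then, uniformly in the laws, the curve and $0\le c\le(C_0\log n)^{1/2}$,*

$$P(T>c)\le\psi_\kappa(c)+o(1)(1+\kappa)e^{-c^2/2},\qquad P\{\lambda_{\min}(V)<1/2\}=o(e^{-c^2/2}).$$

**Proof.** Put $\tau=n^{-\delta/(2p)}$ and $A=\{i:|\xi_i|>\tau\}$. Then

$$\sum_iE|\xi_i|^j1_{\{|\xi_i|>\tau\}}\le\tau^jn^{-\delta/2},\qquad j=0,1,2.\tag{A.2}$$

In particular, $P(|A|\ge k)\le n^{-k\delta/2}$. Fix $k_0$ so large that $P(|A|>k_0)=o(n^{-C_0/2})$.

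Define $S_A$, $V_A$ and $T_A$ using only the indices outside $A$. By the Cauchy–Schwarz inequality,

$$|u'S|\le T_A(u'V_Au)^{1/2}+|A|^{1/2}\{u'(V-V_A)u\}^{1/2},$$

and a second application gives

$$T^2\le T_A^2+|A|.\tag{A.3}$$

Condition on $A$, with $|A|\le k_0$. The remaining vectors are independent and have norm at most $\tau$. By (A.2), the conditional mean of $S_A$ is $O(\tau)$. Its conditional covariance $\Sigma$ and the conditional mean of $V_A$ are both $I+O(\tau^2)$.

The summands in each entry of $V_A$ are bounded by $\tau^2$ and have total variance $O(\tau^2)$. Bernstein's inequality therefore gives $\|V_A-I\|\le\tau^{1/2}$, except with probability $Ce^{-1/(C\tau)}$. Since $V-V_A$ is nonnegative definite, this proves the second assertion.

Now apply (F4) to the centered sum, with $\lambda=\tau^{1/2}$. Also $|(\Sigma^{1/2}-I)\zeta|\le\tau^{1/2}$, except with probability $Ce^{-1/(C\tau)}$. For $0\le x\le c$ we obtain

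$$\begin{aligned}P(T_A>x\mid A)&\le P\Big(\sup_t|\zeta'u|>x-C(1+x)\tau^{1/2}\Big)+Ce^{-\tau^{-1/2}/C}\\&\le\psi_\kappa(x)+o(1)(1+\kappa)e^{-x^2/2},\end{aligned}$$

by (F1) and because $(1+c)^2\tau^{1/2}\to0$.

Use this with $x=c$ when $A$ is empty. When $1\le|A|\le k_0$, it combines with (A.3) to give $P(T>c\mid A)\le C(1+\kappa)e^{-c^2/2}$; this is trivial if $c^2<k_0$. Since $P(A\ne\emptyset)\to0$, the first assertion follows. ∎

We now prove the theorem. By Lemmas A.3 and A.9 of HWZ, there is an event determined by $\mathcal X$, with probability tending to one, on which the eigenvalues of $(K_n/n)G$ lie between two positive constants and the absolute row sums of $G^{-1}$ are at most $CK_n/n$. We work conditionally on a design in this event. Their Theorem 4 gives $\|\tilde\beta-\beta\|_\infty=O_P(\rho_n)$.

*Step 1: Moments.* For a nonzero vector $a$, put

$$\lambda=G^{-1}a,\qquad a_{ij}=U_{ij}'\lambda/n_i,\qquad Q_i=\lambda'G_i\lambda=n_i\sum_ja_{ij}^2,\qquad Q=\sum_iQ_i.$$

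Then $a'\eta_i=\sum_ja_{ij}\epsilon_{ij}$ and $Q=a'G^{-1}a\asymp K_n|a|^2/n$. Since $|U_{ij}|\le C$, we have $Q_i\le C|\lambda|^2\le CK_nQ/n$. Minkowski's inequality and (C4) give $E|a'\eta_i|^p\le CQ_i^{p/2}$. Together with (C6), this yields

$$\sigma^2Q/m\le\operatorname{var}\Big(\sum_ia'\eta_i\Big)\le CQ,\tag{A.4}$$

$$\frac{\sum_iE|a'\eta_i|^p}{\{\operatorname{var}(\sum_ia'\eta_i)\}^{p/2}}\le Cm^{p/2}(K_n/n)^{p/2-1}\le Cn^{-\delta(p/2-1)}.$$

Hence any fixed number of coordinates of the $\eta_i$, standardized by the covariance of their sum, satisfy the hypotheses of Lemma A.4 for some positive exponent.

*Step 2: The self-normalized process.* Put $v_0=\sum_iS_i^2$. Let $c=c_K(1-e_n)$, where $e_n\ge0$ is any deterministic sequence with $e_nc_K^2\to0$. Then $Ke^{-c^2/2}\to\alpha$. By passing to subsequences, we may assume that either $K$ is constant or $K\to\infty$.

If $K$ is constant, apply Lemma A.4 to all $K$ coefficients of $S_i$, and use Lemma A.1. If $K\to\infty$, apply Lemma A.4 on each knot interval to the $d+1$ active coefficients. The resulting curves are isometric to the pieces of the curve in A.3, so their lengths add up to at most $\pi(K-1)$. There are fewer than $K$ intervals, and their boundary terms contribute at most $2K\bar\Phi(c)\to0$. In both cases,

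$$P\Big(\Big|\sum_iS_i\Big|>c\,v_0^{1/2}\text{ somewhere}\Big)\le\alpha+o(1),\qquad P(v_0\ge v/2\text{ everywhere})\to1.\tag{A.5}$$

*Step 3: Residuals.* Choose $a$ so that $a'\eta_i=S_i(t)$. Then

$$\hat S_i(t)-S_i(t)=\sum_ja_{ij}X_{ij}'(\beta-\hat\beta)(t_{ij}).$$

By (C3), the triangle inequality and (A.4), uniformly in $t$,

$$|\hat v^{1/2}-v_0^{1/2}|\le C\|\hat\beta-\beta\|_\infty Q^{1/2}\le Cm^{1/2}\|\hat\beta-\beta\|_\infty v^{1/2}.\tag{A.6}$$

The bound on the row sums of $G^{-1}$ gives $|\eta_i|_\infty\le C(K_n/n)\,n_i^{-1}\sum_j|\epsilon_{ij}|$. Therefore $E\max_i|\eta_i|_\infty^2\le C(K_n/n)^2n^{2/p}$. By (F5) and (A.4),

$$\|\hat\beta-\tilde\beta\|_\infty\le\Big|\sum_i\eta_i\Big|_\infty=O_P\big\{(K_n\log n/n)^{1/2}+K_nn^{1/p-1}\log n\big\}.$$

It follows from (4.1) that $m^{1/2}\|\hat\beta-\beta\|_\infty=o_P(c_K^{-2})$. By (A.5) and (A.6), there is a sequence $e_n$ as in Step 2 such that $\hat v^{1/2}\ge(1-e_n)v_0^{1/2}$ everywhere, with probability tending to one. The first conclusion now follows from (A.5).

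Finally, $\sum_kB_k^2\ge1/(d+1)$, so (A.4) gives $v(t)\ge K_n/(Cnm)$. Under the additional condition, $\sup_t|\tilde\beta_l-\beta_l|/v^{1/2}=o_P(1/c_K)$. This can be absorbed into $e_n$. ∎

### A.7. Proofs of the claims in Remarks 4.1 and 4.2

In Remark 4.1, let $h_i=U_{i1}'G^{-1}U_{i1}$, so that $h_i\ge K/(Cn)$ on the design event of A.6. Then $S_i(t_{i1})=h_i\epsilon_{i1}$ and $v(t_{i1})=\sigma^2h_i$. Write $\|g\|_v=\sup_t|g|/v^{1/2}$. We have

$$\max_i\|S_i\|_v\ge C^{-1}n^{-1/4}\max_i|\epsilon_{i1}|.$$

The last maximum is of exact order $n^{2/7}$ in probability, so the right side exceeds any $c=O(\log n)$ with probability tending to one. Lévy's inequality for independent symmetric vectors,

$$P\Big(\max_i\|S_i\|_v>c\Big)\le2P\Big(\Big\|\sum_iS_i\Big\|_v>c\Big),$$

proves the claim.

In Remark 4.2, (A.4) shows that the covariance matrix of the coefficients of $\hat\beta_l$ has condition number at most $Cm$. Choose at least $K/C$ points whose sets of active B-splines are disjoint. The correlation matrix of $\hat\beta_l$ at these points has norm at most $Cm$. For any $\varepsilon\in(0,1)$, each row therefore has at most $Cm^2/\varepsilon^2$ entries larger than $\varepsilon$.

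A greedy selection leaves $K^{1-o(1)}$ points whose pairwise correlations are at most $\varepsilon$. By Slepian's inequality, the standardized maximum over them is at least $\{2(1-\varepsilon)\log K\}^{1/2}(1-o_P(1))$. Let $\varepsilon\to0$. Theorem 1 supplies the upper bound. ∎

## References

de Boor, C. (1976). Total positivity of the spline collocation matrix. *Indiana Univ. Math. J.* **25**, 541-551.

de Boor, C. (1978). *A Practical Guide to Splines*. Springer, New York.

Cattaneo, M. D., Farrell, M. H. and Feng, Y. (2020). Large sample properties of partitioning-based series estimators. *Ann. Statist.* **48**, 1718-1741.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probab. Theory Related Fields* **162**, 47-70.

Davies, R. B. (1977). Hypothesis testing when a nuisance parameter is present only under the alternative. *Biometrika* **64**, 247-254.

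Eaton, M. L. (1970). A note on symmetric Bernoulli random variables. *Ann. Math. Statist.* **41**, 1223-1226.

Edelman, A. and Kostlan, E. (1995). How many zeros of a random polynomial are real? *Bull. Amer. Math. Soc.* **32**, 1-37.

Efron, B. (1969). Student's t-test under symmetry conditions. *J. Amer. Statist. Assoc.* **64**, 1278-1302.

Gu, L., Wang, L., Härdle, W. K. and Yang, L. (2014). A simultaneous confidence corridor for varying coefficient regression with sparse functional data. *TEST* **23**, 806-843.

Hall, P. and Titterington, D. M. (1988). On confidence bands in nonparametric density estimation and regression. *J. Multivariate Anal.* **27**, 228-254.

Hotelling, H. (1939). Tubes and spheres in n-spaces, and a class of statistical problems. *Amer. J. Math.* **61**, 440-460.

Huang, J. Z., Wu, C. O. and Zhou, L. (2004). Polynomial spline estimation and inference for varying coefficient models with longitudinal data. *Statist. Sinica* **14**, 763-788.

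Ibragimov, R. and Müller, U. K. (2010). t-statistic based correlation and heterogeneity robust inference. *J. Bus. Econom. Statist.* **28**, 453-468.

Knafl, G., Sacks, J. and Ylvisaker, D. (1985). Confidence bands for regression functions. *J. Amer. Statist. Assoc.* **80**, 683-691.

Krivobokova, T., Kneib, T. and Claeskens, G. (2010). Simultaneous confidence bands for penalized spline estimators. *J. Amer. Statist. Assoc.* **105**, 852-863.

Kuriki, S. and Wynn, H. P. (2019). Optimal experimental design that minimizes the width of simultaneous confidence bands. *Electron. J. Statist.* **13**, 1099-1134.

Liebl, D. and Reimherr, M. (2023). Fast and fair simultaneous confidence bands for functional parameters. *J. Roy. Statist. Soc. Ser. B* **85**, 842-868.

Liu, W. and Shao, Q.-M. (2013). A Cramér moderate deviation theorem for Hotelling T²-statistic with applications to global tests. *Ann. Statist.* **41**, 296-322.

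Naiman, D. Q. (1986). Conservative confidence bands in curvilinear regression. *Ann. Statist.* **14**, 896-906.

Pinelis, I. (1994). Extremal probabilistic problems and Hotelling's T² test under a symmetry condition. *Ann. Statist.* **22**, 357-368.

Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East J. Theor. Statist.* **48**, 139-145.

Shao, Q.-M. (1997). Self-normalized large deviations. *Ann. Probab.* **25**, 285-328.

Šidák, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.* **62**, 626-633.

Tsyawo, E. S. (2026). A grid-rate condition for valid uniform inference. arXiv:2605.12284.

Zaitsev, A. Yu. (1987). On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions. *Probab. Theory Related Fields* **74**, 535-566.
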